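\documentclass{article}
\usepackage[english]{babel}
\usepackage{amstext,amssymb,amsmath,amsthm}
\title{Predicting the iterates of the iterative scaling procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\begin{document}
\maketitle

\begin{abstract}
The limit points of the iterative scaling procedure (ISP, or Sinkhorn's algorithm) can be found without waiting for the procedure to reach them. We ask whether the same holds for its $k$th iterate, when $k$, the marginals and the logarithms of the matrix entries are written in binary. For doubly stochastic scaling, and more generally for polynomially bounded integer marginals, it does: we approximate every entry to relative error $\e$ in time polynomial in the input length and $1/\e$. For general marginals, approximating one entry to within a constant is PSPACE-complete, already for Gaussian kernels on points in $\mathbb R^3$. For these kernels it is also PSPACE-hard to estimate, even within an exponential factor, how many iterations are needed to reach a tolerance given in binary.
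\end{abstract}

\section*{Introduction}

The {\it iterative scaling procedure} (ISP) tries to give a nonnegative $m\times n$ matrix $A$ prescribed positive row sums $r_1,\dots,r_m$ and column sums $c_1,\dots,c_n$ by rescaling its rows and its columns in turn.

It is the standard method for entropic optimal transport \cite{Cut}. There one is given costs $\gamma_{ij}$, typically scaled squared distances, and the procedure is applied to $a_{ij}=e^{-\gamma_{ij}}$. We use this input format throughout. The $\gamma_{ij}$ are rational or $+\infty$, the marginals $r,c$ are rational, and all numbers are written in binary. No row or column of $A$ vanishes.

Following Aas \cite{Aas}, let $\R$ be the operation which rescales the rows of a matrix to have sums $r_i$, and let $\C$ do the same for the columns and the $c_j$. The iterates are $B(1)=\R(A)$ and $B(k+1)=\R(\C(B(k)))$. One usually stops when
\[
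\err(k)=\sum_j\Big|\sum_i b_{ij}(k)-c_j\Big|
\]
is at most a given tolerance $\e$. The first such $k$ is the {\it stopping time}.

The end of the process is well understood. The sequence $B(k)$ always converges \cite{GR}. Aas \cite{Aas} showed how to find the blocks $(I,J)$ of the limit efficiently. They are governed by their {\it quotients} $r(I)/c(J)$, where $r(I)=\sum_{i\in I}r_i$ and $c(J)=\sum_{j\in J}c_j$; see also \cite{BL,BV}. Approximate scalings can be found in strongly polynomial time \cite{LSW,DR}. For the iterates themselves there are worst-case error bounds, such as \cite{AWR,WangRate}, and Wang \cite{Wang} studies their effective dynamics when the costs are large.

Aas's motivation was that the ISP may need arbitrarily many steps, and his algorithm skips to the end. We ask whether one can skip to a given step, and whether one can tell in advance how many steps will be needed. For small integer marginals, one can skip to any step.

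\begin{theorem}\label{easy}
Let $r$ and $c$ be vectors of positive integers with common sum $U$. Given $A,r,c,k$ and $\e\in(0,1)$, the logarithms of all nonzero entries of $B(k)$ can be computed to within $\e$, in time polynomial in the input length, $U$ and $1/\e$.
\end{theorem}

The running time is thus polynomial in $\log k$, and $A$ need not be scalable. Doubly stochastic scaling is the case $U=n$. For general marginals the answer is the opposite. Call an instance {\it Gaussian} if $r,c$ are probability vectors and $\gamma_{ij}=|p_i-y_j|^2$ for given points $p_i,y_j\in\mathbb Q^3$.

\begin{theorem}\label{hard}
The entries of $B(k)$ can be computed to within $2^{-\ell}$ in space polynomial in the input length and $\ell$. Given a Gaussian instance and $k$, it is PSPACE-hard to distinguish the case $b_{11}(k)\ge 4/5$, $\err(k)\ge1$ from the case $b_{11}(k)\le1/5$, $\err(k)\le1/4$.
\end{theorem}

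\begin{theorem}\label{stop}
Fix a polynomial $P$ with positive coefficients. Given a Gaussian instance and a tolerance in binary, it is PSPACE-hard to approximate the stopping time within a factor $2^{P(m+n)}$.
\end{theorem}

On a Gaussian instance the ISP converges, and its limit is the solution of an explicit convex program. The difficulty lies entirely in the way there. Theorem \ref{stop} says that, unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time computable bound on the number of iterations is even roughly tight on every instance. The hard instances have exponentially large costs and exponentially large denominators in the marginals. For Theorem \ref{hard} both features are needed unless $\mathrm{P}=\mathrm{PSPACE}$, by Theorem \ref{easy} and the remark after Lemma \ref{flow}.

The closest hardness results that we know concern other algorithms: the simplex method \cite{APR,DS,FS} and value iteration \cite{BKN}. We know of no earlier one for the ISP on matrices. Both directions of our argument use blocks. While the ISP appears to stand still, it is close to a block diagonal matrix, and each block drifts at a speed fixed by its quotient. Small integer marginals allow only few such periods. General marginals allow exponentially many, and we arrange for them to evaluate a quantified Boolean formula.

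Multiplying $c$, or a row of $A$, by a constant does not affect $B(k)$. Multiplying $r$ by a constant multiplies $B(k)$ by that constant \cite{Aas}. We may therefore normalize the marginals at the very end of a construction.

\section*{An example}

Consider the following data, with the marginals on the borders and $u_0=81^{-1000}$.
\[
\begin{array}{c|cc}
 &1&9\\ \hline
9&1&u_0\\
1&0&1
\end{array}
\]
The ratio $u_k=b_{12}(k+1)/b_{11}(k+1)$ satisfies $1/u_k-1/8=81^{-k}(1/u_0-1/8)$. For almost a thousand steps the iterates look like a limit point with two blocks, of quotients $9$ and $1/9$. Then the blocks merge. To three decimals, $B(999)$, $B(1001)$ and $B(1003)$ are
\[
\begin{pmatrix}8.999&0.001\\0&1\end{pmatrix},\qquad
\begin{pmatrix}4.765&4.235\\0&1\end{pmatrix},\qquad
\begin{pmatrix}1.001&7.999\\0&1\end{pmatrix}.
\]
A tiny extra mass in the first column, present for long enough, makes the jump come earlier. This is how we will read off the result of a computation.

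The computation itself is done by copies of the following piece, in which the columns $p,p'$ belong to a much heavier part of the matrix.
\[
\begin{array}{c|ccc}
 &1+\theta&(p)&(p')\\ \hline
1&1&0&0\\
1&1&1&0\\
1&1&0&1
\end{array}
\]
Suppose the accumulated multiplier of the first column is far above $d$ of the other two multipliers, and far below the rest. Then this column forms a block with $1+d$ rows, and each step multiplies it by about $(1+\theta)/(1+d)$. For $\theta=1/2$ its multiplier therefore follows the smaller of the other two, and for $\theta=3/2$ it follows the larger. For $\theta=1$ it rests anywhere between them, which gives a memory.

\section*{Potentials}

We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_1$ for the sum of the absolute values of all entries. For a vector $x\in\mathbb R^n$ of {\it potentials}, let $B[x]$ be the result of applying $\R$ to $(a_{ij}e^{x_j})$, and let $s(x)$ be its vector of column sums. Put
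\[
V_j(x)=\log\frac{c_j}{s_j(x)},\qquad T(x)=x+V(x).
\]
Then $B(k+1)=B[T^k(0)]$. Explicitly,
\begin{equation}\label{T}
T(x)_j=\log c_j-\log\sum_i\frac{r_ia_{ij}}{\sum_l a_{il}e^{x_l}}.
\end{equation}
The following facts are standard.

\begin{lemma}\label{basic}
The map $T$ is order preserving and $1$-Lipschitz for $\|\cdot\|$. For any points $y_0,\dots,y_h$,
\[
\|y_h-T^h(y_0)\|\le\sum_{t<h}\|y_{t+1}-T(y_t)\|.
\]
The functions $V_j$, and $\log b_{ij}[x]$ for $a_{ij}\neq0$, are $2$-Lipschitz.
\end{lemma}
\begin{proof}
By (\ref{T}), $T$ preserves order and commutes with adding a constant to all coordinates. Hence it is $1$-Lipschitz, and the inequality follows by induction. The last claim is clear from the definitions.
\end{proof}

This proves the first sentence of Theorem \ref{hard}. Indeed $\|T^k(0)\|\le k\|V(0)\|$, and rounding errors only add up. So we can iterate (\ref{T}) with polynomially many bits. Each logarithm of a sum of exponentials is evaluated after factoring out the largest term.

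\begin{lemma}\label{flow}
Let $\Delta=\|s(x)-s(x')\|_1$. Every entry of $B[x]-B[x']$ has absolute value at most $\Delta$, and $\|B[x]-B[x']\|_1\le n\Delta$. For $y$ on the segment from $x$ to $x'$ we have $\|s(y)-s(x')\|_1\le2n\Delta$.
\end{lemma}
\begin{proof}
Write $B=B[x]$ and $B'=B[x']$. There are row labels $\alpha_i$ and column labels $\beta_j$ with $b'_{ij}=b_{ij}e^{\beta_j-\alpha_i}$. Regard $B'-B$ as a flow, going from row $i$ to column $j$ where it is positive and backwards where it is negative. The labels increase along the flow, so it is acyclic. It is conserved at the rows. Hence it is a sum of path flows of total value $\Delta/2$, each with fewer than $2n$ edges. This gives the first two claims.

If $y=(1-t)x+tx'$, then $B[y]=\R(G)$, where $g_{ij}=b_{ij}^{1-t}(b'_{ij})^t$ lies between $b_{ij}$ and $b'_{ij}$. Since $B'$ has row sums $r_i$, we get $\|\R(G)-G\|_1\le\|B'-G\|_1\le n\Delta$. The last claim follows.
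\end{proof}

We can now see why large costs are needed for hardness. Suppose that $r,c$ are probability vectors and all $|\gamma_{ij}|\le\Gamma$. Then $\err(k_0)\le\e$ for some $k_0=O(1+\e^{-2}(\Gamma+\log mn))$ \cite{AWR}, and $\err$ is nonincreasing \cite{Puk}. By Lemma \ref{flow}, every later iterate is within $2n\e$ of $B(k_0)$.

To skip ahead we use implicit steps, as in the theory of contraction semigroups \cite{CL}. For an integer $h\ge0$, let $S_h(x)$ be the solution $y$ of
\[
y=x+hV(y),\qquad\text{that is,}\qquad y=\frac{x+hT(y)}{1+h}.
\]
By the contraction principle $y$ exists and is unique, and the second form shows that $S_h$ is $1$-Lipschitz. Since $x=S_h(x-hV(x))$, we also have $\|V(S_h(x))\|\le\|V(x)\|$.

\section*{Blocks along the way}

In this section and the next, $r$ and $c$ are integer vectors with common sum $U\ge2$. In particular $m,n\le U$.

Call $x$ {\it tame} if $\|V(x)\|\le\log U$. Every point $T(x)$ is tame. Indeed $\C(B[x])$ has total mass $U$, so its row multipliers are at least $1/U$, and thus $c_j/U\le s_j(T(x))\le U$. At a tame point all $s_j\ge1/U$. For tame $x,x'$ it follows that
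\begin{equation}\label{compare}
U^{-1}\|V(x)-V(x')\|\le\|s(x)-s(x')\|_1\le2U\|V(x)-V(x')\|.
\end{equation}

A {\it run} starts at a tame point and consists of ordinary steps $x\mapsto T(x)$, of duration $1$, and implicit steps $x\mapsto S_h(x)$, of duration $h$. All its points are tame. We measure progress by the dispersion of the ratios $\rho_j=s_j/c_j$:
\[
\Phi=\sum_{j<l}c_jc_l|\rho_j-\rho_l|=\sum_{j<l}|s_jc_l-s_lc_j|.
\]
As a function of $s$, it is $U$-Lipschitz for $\|\cdot\|_1$. Since $\sum_l(s_jc_l-s_lc_j)=U(s_j-c_j)$, we have
\begin{equation}\label{phi}
\tfrac2U\|s-c\|_1\le\Phi\le U\|s-c\|_1\le 2U^2\|V\|,\qquad \Phi\le U^2.
\end{equation}

For ordinary steps, the next lemma is a weighted form of an inequality of Brossard and Leuridan, stated after Theorem 8 in \cite{BL}.

\begin{lemma}\label{descent}
If a step of a run changes $s,\Phi$ into $s',\Phi'$, then $\|s-s'\|_1\le U(\Phi-\Phi')$.
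\end{lemma}
\begin{proof}
Consider an ordinary step from $x$. Let $D=\C(B[x])$ have row sums $t_i$, and put $p_{jl}=c_j^{-1}\sum_id_{ij}d_{il}/t_i$. This matrix is stochastic, $c_jp_{jl}$ is symmetric, and $p_{jj}\ge1/U$ by Cauchy--Schwarz. Since $r_i=\sum_ld_{il}\rho_l$, we have $\rho'_j=\sum_lp_{jl}\rho_l$. Now
\[
2\Phi=\sum_{j,l}c_jc_l\sum_{a,b}p_{ja}p_{lb}|\rho_a-\rho_b|.
\]
The terms with $j\ne l$ add up to at least $2\Phi'$. The term with $l=j$ is at least $2c_j^2p_{jj}|\rho_j-\rho'_j|\ge\frac2U|s_j-s'_j|$.

Next consider an implicit step from $x$ to $x'$. Number the columns so that $\rho'_1\le\dots\le\rho'_n$. Then $x'-x=hV(x')$ has nonincreasing coordinates. The Jacobian of $s$ is symmetric, with zero row sums and off-diagonal entries $-\sum_ib_{ij}b_{il}/r_i\le0$. Integrating it along the segment gives
\[
s'-s=\sum_{j<l}f_{jl}(\mathbf e_j-\mathbf e_l),\qquad f_{jl}\ge0,
\]
where the $\mathbf e_j$ are the unit vectors. The linear form $L(s)=\sum_{j<l}(s_lc_j-s_jc_l)$ satisfies $L(s)\le\Phi$ and $L(s')=\Phi'$. Its consecutive coefficients increase by $c_j+c_{j+1}\ge2$. Hence $\Phi-\Phi'\ge L(s-s')\ge2\sum f_{jl}\ge\|s-s'\|_1$.
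\end{proof}

So $\Phi$ never increases along a run. We call its total decrease the {\it drop} of the run. In a run with drop $\omega$, the vector $s$ varies by at most $U\omega$ in $\|\cdot\|_1$, and $V$ varies by at most $U^2\omega$ in $\|\cdot\|$.

The block structure of the limit in \cite{Aas} implies that $\Phi$ tends to an integer. Here is a finite-time version of this fact, with constants which do not depend on $A$.

\begin{proposition}\label{integer}
If a run from $x$ has duration $h\ge1$ and drop $\omega$, then the value of $\Phi$ at $x$ satisfies $\dist(\Phi,\Z)\le6U^6(\omega+1/h)$.
\end{proposition}
\begin{proof}
The run ends at a point $x'$ with $\|x'-x-hV(x)\|\le hU^2\omega$. Put $\tau=2U^2\omega+2/h$. Sort the columns by $V_j(x)$, and cut the list at every gap larger than $\tau$. This gives groups $J_1,J_2,\dots$.

Take two nonzero entries of $B[x]$ in the same row and in different groups. During the run their ratio changes by a factor greater than $e^2>4$, up or down. So one of them changes by a factor greater than $2$. By Lemma \ref{flow} it changes by at most $U\omega$, and hence it is at most $2U\omega$. We can therefore partition the rows into sets $I_a$, possibly empty, so that all entries of $B[x]$ outside the blocks $(I_a,J_a)$ are at most $2U\omega$. With $s=s(x)$, this gives $\sum_a|s(J_a)-r(I_a)|\le4U^3\omega$.

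Within a group the $V_j$ differ by at most $n\tau$, so the $\rho_j$ differ by at most $U^2\tau$. Define $\hat s_j=c_jr(I_a)/c(J_a)$ for $j\in J_a$. Then $\|s-\hat s\|_1\le U^3(\tau+4\omega)$. The value of $\Phi$ at $\hat s$ is the integer
\[
\sum_{a<b}|r(I_a)c(J_b)-r(I_b)c(J_a)|.
\]
Thus $\dist(\Phi,\Z)\le U^4(\tau+4\omega)\le6U^6(\omega+1/h)$.
\end{proof}

We will need the following consequence for Theorem \ref{stop}. What matters is that the initial distance and the accuracy enter as a sum.

\begin{lemma}\label{rest}
Suppose that $T(x^*)=x^*$ and $\|x-x^*\|\le R$, where $R$ is a positive integer. If $0<\e\le1$ and $k\ge100U^{12}(R+\e^{-2})$, then $\|s(T^k(x))-c\|_1\le\e$.
\end{lemma}
\begin{proof}
The orbit stays within $R$ of $x^*$, and is tame after one step. If $\Phi>1/2$, then $\|V\|>1/(4U^2)$ by (\ref{phi}). The next $17U^2R$ steps must then have drop at least $1/(8U^4)$, since otherwise some coordinate would move by more than $2R$. So $\Phi\le1/2$ after at most $8U^6$ such stretches.

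If $\e<\Phi\le1/2$, then the next $\lceil12U^6/\e\rceil$ steps have drop at least $\e/(12U^6)$, by Proposition \ref{integer}. So $\Phi\le\e$ after at most $\lceil 6U^6/\e\rceil$ stretches of this second kind. Adding up the lengths and using (\ref{phi}) finishes the proof.
\end{proof}

\section*{The algorithm}

We prove Theorem \ref{easy}. We may assume $k\ge2$, and by Lemma \ref{basic} it suffices to find $T^{k-1}(0)$ to within $\e/2$. We build a run of duration $k-2$ from $T(0)$. It consists of rounds, and depends on a parameter $0<\alpha\le1/(16U^3)$.

Suppose we are at $x$, with duration $h_0\ge1$ remaining. Put
\[
\varphi(h)=h\,\|V(S_h(x))-V(x)\|.
\]
To test $h$, we compute $\varphi(h)$ to within $\alpha/2$, and accept if the result is at most $3\alpha/2$. So accepted values have $\varphi(h)\le2\alpha$, rejected values have $\varphi(h)\ge\alpha$, and $0$ is accepted.
\begin{itemize}
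\item If $h_0$ is accepted, move to $S_{h_0}(x)$ and stop.
\item Otherwise find by bisection some $h<h_0$ such that $h$ is accepted and $h+1$ is rejected. Move to $T(S_h(x))$.
\end{itemize}
The bisection does not require $\varphi$ to be monotone.

\begin{lemma}\label{round}
If $h$ is accepted, then $\|S_h(x)-T^h(x)\|\le16U^3\alpha$. If $h+1$ is rejected, then the drop $\omega$ from $x$ to $T(S_h(x))$ satisfies $(h+1)\omega\ge\alpha/U^2$.
\end{lemma}
\begin{proof}
Write $x_h=S_h(x)$. For the first claim let $h\ge1$ and $y_t=x+tV(x_h)$, $0\le t\le h$. By (\ref{compare}) and Lemma \ref{flow},
\[
\|s(y_t)-s(x_h)\|_1\le8U^2\alpha/h\le1/(2U).
\]
So all $s_j(y_t)\ge1/(2U)$, and
\[
\|T(y_t)-y_{t+1}\|=\|V(y_t)-V(x_h)\|\le16U^3\alpha/h.
\]
Now apply Lemma \ref{basic}.

For the second claim let $y=T(x_h)=x+(h+1)V(x_h)$. The map $S_{h+1}$ sends $y-(h+1)V(y)$ to $y$, and it sends $x$ to $x+(h+1)V(x_{h+1})$. Since it is $1$-Lipschitz,
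\[
\|V(x_{h+1})-V(x_h)\|\le\|V(y)-V(x_h)\|.
\]
Therefore
\[
\frac{\alpha}{h+1}\le\|V(x_{h+1})-V(x)\|\le\|V(y)-V(x_h)\|+\|V(x_h)-V(x)\|\le U^2\omega.\qedhere
\]
\end{proof}

\begin{lemma}\label{count}
The number of rounds is $O(U^9\alpha^{-1/2}\log k)$.
\end{lemma}
\begin{proof}
Omit the last round, and group the others into consecutive bundles of $\lceil U/\sqrt\alpha\rceil$ rounds, discarding an incomplete final bundle. By Lemma \ref{round} and Cauchy--Schwarz, the duration $h$ and drop $\omega$ of a bundle satisfy $h\omega\ge1$. By Proposition \ref{integer},
\[
\omega\ge\max\Big(\frac1k,\ \frac{\dist(\Phi,\Z)}{12U^6}\Big),
\]
where $\Phi$ is taken at the start of the bundle. Consider the starting values in one interval $[i/2,(i+1)/2]$, $i\in\Z$. Their distances to $\Z$ differ from each other by at least $1/k$, and by a factor at least $1+1/(12U^6)$. So there are $O(U^6\log k)$ of them. The range of $\Phi$ is covered by $2U^2$ such intervals.
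\end{proof}

By Lemmas \ref{basic}, \ref{round} and \ref{count}, the run ends within $O(U^{12}\sqrt\alpha\log k)$ of $T^{k-1}(0)$. This is at most $\e/4$ if $\sqrt\alpha$ is a small constant times $\e/(U^{12}\log k)$. The number of rounds is then polynomial, and each makes $O(\log k)$ tests.

It remains to implement the steps in finite precision. The point $S_h(x)$, $h\ge1$, is the minimizer of the convex function
\[
y\mapsto\sum_ir_i\log\sum_ja_{ij}e^{y_j}+h\sum_jc_je^{(x_j-y_j)/h}.
\]
If $x$ is within $1/2$ of a tame point, the minimizer lies in the box $\|y-x\|\le h\lceil1+\log U\rceil$. On this box the function is strongly convex with modulus at least $1/(8Uh)$, and it and its gradient can be evaluated to $\ell$ bits in polynomial time. So the ellipsoid method \cite{GLS} finds $S_h(x)$ to within $2^{-\ell}$ in polynomial time.

We compare the computed points with the exact run having the same step lengths. Since $T$ and $S_h$ are $1$-Lipschitz, they differ by at most $2k2^{-\ell}$. Hence $\ell=O(\log(k/\alpha))$ suffices both for the tests, applied to the exact run, and for the output. This proves Theorem \ref{easy}.

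\section*{Circuits}

We turn to hardness. Let $K$ be a multiple of $10$. A {\it circuit} has nodes $0,\dots,N$, and node $v$ carries a signal $\xi_v(k)$, $0\le k\le K$. Node $0$ carries $\xi_0=0$. Every other node $v$ has two {\it inputs}, each of the form $\xi_p+a$ with $p<v$ and $a\in\Z$, and is of one of the following kinds.
\begin{itemize}
\item A rising or falling {\it ramp} has $\xi_v(k)=\pm k/10$. Both its inputs are $\xi_0\pm K/10$, with the same sign.
\item A {\it minimum} or {\it maximum} carries the minimum or maximum of its inputs.
\item For a {\it latch}, $\xi_v(k)$ is the median of $\xi_v(k-1)$ and the two inputs at time $k$. Here $\xi_v(-1)=0$.
\end{itemize}
A latch moves only when one of its inputs pushes it. It is the play operator of hysteresis theory \cite{KP}. By induction on $v$, every signal starts at an integer and changes by at most $1/10$ per step.

Deciding the truth of a formula $\mathsf Q_qz_q\cdots\mathsf Q_1z_1\,\psi(z)$, with quantifiers $\mathsf Q_j$ and $\psi$ in conjunctive normal form, is PSPACE-complete \cite{SM}. Our circuits have no feedback loops, but they can evaluate such a formula with one latch for each quantifier.

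\begin{lemma}\label{qbf}
From such a formula and a positive integer $\Lambda$ one can construct, in polynomial time, a circuit with $K=80\cdot2^q\Lambda$ and the following properties.
\begin{itemize}
\item If the formula is true, then $\xi_N(k)=\Lambda$ for all $k$.
\item If it is false, then $\xi_N(k)=-\Lambda$ for at least $20\Lambda$ values $k<K$.
\item In both cases $\xi_N(K)=\Lambda$, and the two inputs of each latch agree at time $K$.
\end{itemize}
The number of nodes and their kinds do not depend on $\Lambda$.
\end{lemma}
\begin{proof}
Measure signals in units of $\Lambda$, and use the time $t=k/(10\Lambda)\in[0,2^{q+3}]$. The ramps give $t$ and $-t$. By keeping each signal together with its negative, we can form any expression built from $t$ and integers by negation, adding an integer, $\min$ and $\max$.

In particular we can apply $\clip(y)=\max(-1,\min(1,y))$. We can also form $\dist(t-a,2^i\Z)$ with $O(q)$ nodes, for integers $0\le a\le2^{q+3}$ and $0\le i\le q+3$. To do so, start from $y=t-a+2^{q+3}$, which equals $\dist(y,2^{q+5}\Z)$, and use
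\[
\dist(y,2^i\Z)=\min\big(\dist(y,2^{i+1}\Z),\ 2^i-\dist(y,2^{i+1}\Z)\big).
\]

For an integer $0\le b<2^q$, let {\it slot} $b$ be the set of times with $|t-8b|\le3$. Let $t^*=8(2^q-1)$ be the centre of the last slot. For $1\le j\le q$ form the following signals and their negatives:
\begin{align*}
z_j&=\clip\big(\dist(t+4-2^{j+1},2^{j+3}\Z)-2^{j+1}\big),\\
f_j&=\clip\max\big(1-\dist(t+8-2^{j+2},2^{j+3}\Z),\ t-t^*-5\big).
\end{align*}
Throughout slot $b$, the signal $z_j$ is $1$ if the $j$th lowest bit of $b$ is set, and $-1$ otherwise. Up to time $t^*+4$, the signal $f_j$ is $-1$ except for pulses. These peak with value $1$ at the centres of the slots $b\equiv2^{j-1}-1\pmod{2^j}$, and extend $2$ time units to each side. At the final time $f_j=1$.

Let $1$ stand for true and $-1$ for false, and compute $o_0=\psi(z)$ with minima and maxima. For $j=1,\dots,q$, let $l_j$ be the latch with inputs $\min(o_{j-1},f_j)$ and $\max(o_{j-1},-f_j)$. Let $o_j=\max(l_j,o_{j-1})$ if $\mathsf Q_j=\exists$, and $o_j=\min(l_j,o_{j-1})$ if $\mathsf Q_j=\forall$. All these signals lie in $[-1,1]$.

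We claim that throughout each slot $b\equiv-1\pmod{2^j}$, the signal $o_j$ is the truth value of $\mathsf Q_jz_j\cdots\mathsf Q_1z_1\psi$, with $z_{j+1},\dots,z_q$ given by the bits of $b$. This is clear for $j=0$. For $j\ge1$ put $b'=b-2^{j-1}$. The claim for $j-1$ applies to both $b'$ and $b$, which differ only in the $j$th bit. At time $8b'$ both inputs of $l_j$ equal $o_{j-1}$, so $l_j$ takes this value. It keeps it for the rest of the pulse, because $o_{j-1}$ is constant there and lies between the two inputs. From then until the end of slot $b$ the inputs are $-1$ and $1$, so $l_j$ does not move. The claim follows.

Finally let node $N$ carry $\max(o_q,\clip(|t-t^*|-2))$. This is $1$ outside the last slot. If the formula is true, it is also $1$ inside. If the formula is false, it is $-1$ for $|t-t^*|\le1$.
\end{proof}

We now turn this circuit into a matrix. We refer to $r_i$ as the mass of row $i$, and to $c_j$ as the target of column $j$. Put
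\[
\eta=\frac1{10^4\,2^q(N+1)},\qquad w_v=(\eta/4)^{v+1},\qquad w=w_{N+1}.
\]
Let $\theta_v$ be $1/2$ for a minimum, $3/2$ for a maximum and $1$ for a latch. For a rising ramp choose a rational $\theta_v$ with $|\log(1+\theta_v)-\frac1{10}|\le\eta$. For a falling ramp choose it with $|\log\frac{1+\theta_v}3+\frac1{10}|\le\eta$. In all cases $0.1+\eta\le\theta_v\le1.72$.

There is one column for each node. The rows are as follows, and all entries not mentioned are zero.
\begin{itemize}
\item Each node $v$ has a row of mass $w_v$, with entry $1$ in column $v$.
\item Each input $\xi_p+a$ of $v$ has a row of mass $w_v$, with entry $1$ in column $v$ and $e^a$ in column $p$.
\item The {\it probe} is a row of mass $w$, with entry $1$ in column $N$. It will get a second entry, outside the circuit, in the next section.
\end{itemize}
For $v\ge1$ the target is $c_v=(1+\theta_v)w_v$. We put $c_0=w_0+w+\sum_{v\ge1}(2-\theta_v)w_v$, so that the targets and the row masses have the same total $\mu$. Note that $\mu\le\eta$ and $w_0\le c_0\le(1+\eta)w_0$.

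The potentials $x(k)=T^k(x(0))$ start at $x_v(0)=\xi_v(0)$. This amounts to multiplying the columns of the initial matrix by $e^{x_v(0)}$. Let $\sigma(y)=1/(1+e^{-y})$. The row of an input $\xi_p+a$ puts the fraction $\sigma(x_v-x_p-a)$ of its mass in column $v$. Call these two fractions $\sigma_1,\sigma_2$. The input rows of later nodes and the probe have total mass at most $\eta w_v$. Hence for $v\ge1$,
\begin{equation}\label{gate}
V_v(x)=\log\frac{1+\theta_v}{1+\sigma_1+\sigma_2+\beta},\qquad0\le\beta\le\eta,
\end{equation}
while $|V_0(x)|\le\eta$. This holds however the probe distributes its mass.

\begin{lemma}\label{track}
If $\Lambda\ge w^{-2}$, then $|x_v(k)-\xi_v(k)|\le\Lambda/10$ for all $v$ and $0\le k\le K$.
\end{lemma}
\begin{proof}
Fix $v\ge1$ and $k<K$. At time $k$, let $\overline d$ be the number of inputs which are at most $\xi_v+1/10$, and $\underline d$ the number which are less than $\xi_v-1/10$. We first check that
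\begin{equation}\label{speed}
\log\frac{1+\theta_v}{1+\overline d}-\eta\ \le\ \xi_v(k+1)-\xi_v(k)\ \le\ \log\frac{1+\theta_v}{1+\underline d}+\eta.
\end{equation}
\begin{itemize}
\item A minimum has $\overline d\ge1$ and $\underline d=0$. A maximum has $\overline d=2$ and $\underline d\le1$. In both cases the left side is below $-1/10$ and the right side is above $1/10$.
\item A latch has $\underline d\le1\le\overline d$, so the left side is negative and the right side is positive. If it moves down then $\overline d=2$, and the left side is below $-1/10$. If it moves up then $\underline d=0$, and the right side is above $1/10$.
\item A rising ramp has $\underline d=0$, and a falling ramp has $\overline d=2$. Both inequalities follow from the choice of $\theta_v$.
\end{itemize}

Let $E$ bound $|x_p-\xi_p|$ for all $p<v$ and all times up to $K$. Put $E'=E+1+\log(1/\eta)$ and $\Delta=x_v-\xi_v$. If $\Delta(k)\ge E'$, then each input counted by $\overline d$ has $\sigma_i\ge1-\eta$. By (\ref{gate}) and (\ref{speed}), $\Delta(k+1)\le\Delta(k)+4\eta$. If $\Delta(k)\le-E'$, then each input not counted by $\underline d$ has $\sigma_i\le\eta$, and so $\Delta(k+1)\ge\Delta(k)-4\eta$. Moreover $\Delta(0)=0$, and $\Delta$ never changes by more than $2$ in one step. Thus $|\Delta|\le E'+2+4\eta K$ throughout.

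Since $|x_0|\le\eta K$, induction on $v$ bounds all errors by
\[
(N+1)(3+\log(1/\eta)+4\eta K)\le\eta^{-2}+0.032\Lambda\le\Lambda/10.\qedhere
\]
\end{proof}

Let $T_\circ$ be the map $T$ for the circuit alone, in which the probe has only its entry in column $N$.

\begin{lemma}\label{fixed}
The map $T_\circ$ has a fixed point $x^*$ with $|x^*_v-\xi_v(K)|\le3v$ for all $v$.
\end{lemma}
\begin{proof}
We first find a matrix with the same support and the required marginals. Treat $v=N,N-1,\dots,1$ in turn. Column $v$ has already received some mass $\beta w_v\le\eta w_v$ from later rows. Let each input row of $v$ put $(\theta_v-\beta)w_v/2$ in column $v$, and the rest in its other column. Both amounts are positive, and column $v$ now has sum $c_v$. In the end column $0$ has sum $c_0$, because the totals agree.

A matrix with the same support and the required marginals guarantees an exact scaling (see \cite[Theorem 2]{BL}). So $T_\circ$ has a fixed point, and we normalize it by $x_0^*=0$.

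At $x^*$, equation (\ref{gate}) gives $\theta_v-\eta\le\sigma_1+\sigma_2\le\theta_v$. So the larger $\sigma_i$ is at least $0.05$, and the smaller is at most $0.86$. Hence $x_v^*$ is within $3$ of the interval spanned by the two numbers $x_p^*+a$. For a minimum both $\sigma_i\le1/2$, so $x^*_v$ is within $3$ of the lower end. For a maximum both $\sigma_i\ge0.49$, so it is within $3$ of the upper end. For ramps and latches, both inputs at time $K$ equal $\xi_v(K)$. The bound follows by induction on $v$.
\end{proof}

\section*{The last block}

The answer now sits in column $N$, whose target is exponentially small. To make it visible we add two columns $Y,Z$ and two rows, modelled on the first example. With $g=1+\delta$, the new part of the matrix is
\[
\begin{array}{c|ccc}
 &c_Y=g&c_Z=g^2&c_N\\ \hline
g&1&1&0\\
1&0&1&0\\
w&1&0&1
\end{array}
\]
where the last row is the probe. We let the entry in the upper left corner be the $(1,1)$ entry of the whole matrix. The rational number $\delta$ and the integers $\Lambda$ and $H$ will satisfy
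\begin{equation}\label{parameters}
\Lambda\ge w^{-2},\qquad1/\Lambda\le\delta\le8,\qquad K\le H\le\Lambda^2,\qquad4(H-K)\delta\le w\Lambda.
\end{equation}
Put $\zeta=e^{-\Lambda/2}$. Then $H\zeta\le10^{-4}/\Lambda\le 10^{-4}\min(1,\delta)$.

Let $u_k=e^{x_Z(k)-x_Y(k)}$. We start with $x_Y(0)=0$, and choose an integer $x_Z(0)$ such that
\[
\delta/3000\le u_0g^{2H}\le\delta/1000.
\]
At time $k$ the probe puts the mass $\lambda_k=w\,\sigma(x_Y(k)-x_N(k))$ in column $Y$. Thus
\[
s_Y=\frac g{1+u_k}+\lambda_k,\qquad s_Z=1+\frac{gu_k}{1+u_k}.
\]
Since $u_{k+1}=u_kgs_Y/s_Z$, we get
\begin{equation}\label{u}
\frac1{u_{k+1}}=\frac{1/u_k+1+g}{g^2\,(1+\lambda_k(1+u_k)/g)}
=\frac{1/\delta+g^{-2}(1/u_k-1/\delta)}{1+\lambda_k(1+u_k)/g}.
\end{equation}

\begin{lemma}\label{probe}
For $k\le K$ we have $\lambda_k\le w\zeta$ if $\xi_N(k)=\Lambda$, and $\lambda_k\ge w/2$ if $\xi_N(k)=-\Lambda$. For $K\le k\le H$ we have $\lambda_k\le w\zeta$, and the potentials $x_\circ$ of the circuit columns satisfy $\|x_\circ(k)-T_\circ^{k-K}(x_\circ(K))\|\le H\zeta$.
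\end{lemma}
\begin{proof}
We first show that $-kw\le x_Y(k)\le1$ for $k\le H$. The lower bound holds because $s_Y\le g+w$. For the upper bound, the probe can only lower $V_Y$. By monotonicity, $x_Y$ and $x_Z$ are therefore at most their values for the $2\times2$ block alone. For that block, $u_{k+1}\le g^2u_k$ and $V_Y=\log(1+u_k)\le u_k$. So $x_Y(k)\le u_0g^{2H}/(g^2-1)\le1$.

As $Kw\le\Lambda/10$, the claims for $k\le K$ now follow from Lemma \ref{track}.

For $k\ge K$ we use induction. A step differs from $T_\circ$ only in column $N$, and there by at most $\lambda_k/w_N$. So if the bound on $\lambda$ holds at times $K,\dots,k-1$, Lemma \ref{basic} gives the bound on $x_\circ(k)$. By Lemmas \ref{track} and \ref{fixed}, the orbit of $x_\circ(K)$ under $T_\circ$ stays within $\Lambda/10+3N$ of $x^*$. Hence
\[
x_N(k)\ge\Lambda-\Lambda/10-6N-1\ge\Lambda/2+1,
\]
which gives $\lambda_k\le w\zeta$.
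\end{proof}

\begin{proposition}\label{answer}
If the formula is true, then $u_k\le\delta/500$ for $0\le k\le H$. If it is false, then $u_k\ge\delta/1.001$ for $K\le k\le H$.
\end{proposition}
\begin{proof}
By (\ref{u}), $u_{k+1}\le g^2(1+\lambda_k)u_k$. If the formula is true, all $\lambda_k\le\zeta$, and so $u_k\le2g^{2H}u_0$.

By (\ref{u}) again, each step divides the positive part of $1/u_k-1/\delta$ by at least $g^2(1+\lambda_k/9)$. If the formula is false, at least $20\Lambda$ of the first $K$ steps have $\lambda_k\ge w/2$. For $K\le k\le H$ we obtain from (\ref{parameters})
\[
\frac1{u_k}-\frac1\delta\le\frac{g^{-2K}e^{-w\Lambda}}{u_0}
\le\frac{3000}\delta e^{2(H-K)\delta-w\Lambda}
\le\frac{3000}\delta e^{-w\Lambda/2}\le\frac1{1000\,\delta}.\qedhere
\]
\end{proof}

Now normalize $r$ and $c$ to probability vectors. Their totals were $M=1+g+\mu$ and $M'=g(1+g)+\mu$. From here on $B(k)$ and $\err$ refer to the normalized instance, while $s$ and $c$ keep their old meaning. Thus
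\begin{equation}\label{entry}
b_{11}(k+1)=\frac g{M(1+u_k)}.
\end{equation}
Let $\tilde c$ equal $(1,g)$ on $(Y,Z)$ and $c$ on the circuit. A direct computation gives $\|\tilde c-(M/M')c\|_1=2(1+g)\delta\mu/M'\le2\delta\mu$. Also
\[
s_Y-\lambda_k-1=g-s_Z=\frac{\delta-u_k}{1+u_k}.
\]
Let $E_k=\sum_{v=0}^N|s_v(x(k))-c_v|\le2\mu$ be the error in the circuit columns. Then
\begin{equation}\label{error}
\Big|M\err(k+1)-\frac{2|\delta-u_k|}{1+u_k}-E_k\Big|\le\lambda_k+2\delta\mu.
\end{equation}
In particular, if the formula is true,
\begin{equation}\label{true}
M\err(k+1)\ge1.9\,\delta\qquad\text{for }0\le k\le H.
\end{equation}

Every row of our matrix has at most two nonzero entries. Such a matrix can be imitated by a Gaussian one, because points on the moment curve have pairwise adjacent Voronoi cells. The next proof includes this classical fact.

\begin{lemma}\label{gauss}
Let $r,c$ be probability vectors, and let every row of $A$ have one or two nonzero entries. Given $H$ and $\e$ in binary, one can construct in polynomial time a Gaussian instance with the same marginals, whose first $H+1$ iterates are within $\e$ of those of $A$ in $\|\cdot\|_1$.
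\end{lemma}
\begin{proof}
Rescale each row so that its first nonzero entry is $1$. Let the integer $\Gamma$ bound $H\|V(0)\|$, all $|\log r_i|$ and all finite $|\gamma_{ij}|$. It has polynomially many bits, and $\|T^k(0)\|\le\Gamma$ for $k\le H$.

Replace the zeros of $A$ by any numbers in $(0,e^{-G}]$. At a point with $\|x\|\le\Gamma$, the inner sums in (\ref{T}) grow by a fraction at most $ne^{3\Gamma-G}$. The new terms of the outer sum are at most a fraction $mne^{7\Gamma-G}$ of its old value. So $T(x)$ changes by at most $mne^{7\Gamma-G}$, and $B[x]$ by at most $2ne^{3\Gamma-G}$. By Lemma \ref{basic} for the new matrix, some $G=7\Gamma+O(\log(mnH/\e))$ makes the iterates change by at most $\e$.

It remains to realize such a matrix by points. For $1\le j\le l\le n$ put
\[
f(t)=(t-j)^2(t-l)^2\big(t^2+2(j+l)t+1+3(j+l)^2-2jl\big).
\]
This polynomial vanishes at $j$ and $l$, and is at least $1$ at all other positive integers. It has the form $t^6+t^4+{}$(terms of degree at most $3$). Every rational polynomial of this form equals $|p-(t,t^2,t^3)|^2$ up to an additive constant, for some $p\in\mathbb Q^3$.

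Take an integer $L$ with $L^2\ge G+n\Gamma$, and let $y_t=L(t,t^2,t^3)$ for $t=1,\dots,n$. For a row with entries $1$ and $e^{-a}$ in the columns $j<l$, choose $p_i$ such that
\[
|p_i-y_t|^2=L^2f(t)+a\,\frac{t-j}{l-j}+\text{const}.
\]
For a row with a single entry in column $j$, take $l=j$ and omit the second term. After rescaling the rows, the Gaussian matrix agrees with $A$ on the support of $A$, and is at most $e^{-G}$ elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
Take $\delta=8$, $\Lambda=w^{-2}$ and $H=K$. Then (\ref{parameters}) holds, and all data have polynomially many bits. We use Proposition \ref{answer} with (\ref{entry})--(\ref{true}). If the formula is true, then $b_{11}(K+1)\ge0.88$ and $\err(K+1)\ge1.5$. If it is false, then $u_K\ge7.99$, so $b_{11}(K+1)\le0.11$ and $\err(K+1)\le0.21$. Apply Lemma \ref{gauss} with accuracy $1/100$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stop}]
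Multiply the marginals of the circuit by a common denominator, and let $U$ be the resulting total. Both $U$ and the dimensions $m,n$ depend only on the formula. Given a positive integer $F$, put
\[
C=80\cdot2^q+2\cdot10^6U^{12},\qquad\delta=\frac w{8FC},\qquad\Lambda=\delta^{-2},\qquad H=2FC\Lambda.
\]
Then (\ref{parameters}) holds, and the data have length polynomial in $\log F$ and the size of the formula. If the formula is true, (\ref{true}) gives $\err(k)\ge\delta/2$ for all $k\le H+1$.

Suppose the formula is false, and let $k=C\Lambda$. We show that both the circuit and the last block have settled by time $k$.

For the circuit, note that $k-K\ge100U^{12}(\Lambda+10^4\delta^{-2})$. Apply Lemma \ref{rest} to $T_\circ$, starting from $x_\circ(K)$, with $R=\Lambda$ and $\e=\delta/100$. Undoing the multiplication by the common denominator only decreases the error. Passing to the actual orbit by Lemmas \ref{probe} and \ref{basic}, we get $E_k\le\delta/50$.

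For the last block, (\ref{u}) gives $u_{j+1}\le g+w(1+u_j)$, so all $u_j\le3$. Iterating (\ref{u}) from time $K$, with $\lambda_j\le\zeta$ and $k-K\ge10/\delta$, yields
\[
\delta/u_k\ge e^{-4H\zeta}\big(1-g^{-2(k-K)}\big)\ge0.999.
\]
Together with Proposition \ref{answer}, this gives $|u_k-\delta|\le\delta/500$. By (\ref{error}), $\err(k+1)\le\delta/20$.

Apply Lemma \ref{gauss} with accuracy $\delta/100$, and take the tolerance $\delta/4$. The stopping time is at most $2C\Lambda$ if the formula is false, and greater than $F\cdot2C\Lambda$ if it is true. With $F=4^{\lceil P(m+n)\rceil}$, an approximation within a factor $2^{P(m+n)}$ separates the two cases.
\end{proof}

\section*{Future work}

Several questions remain open.

First, the running time in Theorem \ref{easy} is polynomial in $1/\e$. Steps of higher order might make it polynomial in $\log(1/\e)$.

Second, Theorem \ref{easy} needs small denominators, whereas the hard instances use masses of very different sizes. We do not know what happens when the marginals have many bits but are all within a constant factor of each other. Nor do we know whether Theorems \ref{hard} and \ref{stop} hold for points in the plane or on a line.

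Finally, Aas \cite{Aas} proposes a continuous-time ISP, obtained by raising the multipliers to small powers. We expect our results to have analogues there. The proofs above use that the row sums are exact after each row adjustment, so they do not apply as they stand.

\end{document}
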